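\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{cor}[dfn]{Corollary}
\newtheorem{prop}[dfn]{Proposition}
\theoremstyle{definition}
\newtheorem{exm}[dfn]{Example}
\newtheorem{rem}[dfn]{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{When do double-inertial proximal point algorithms for nonconvex equilibrium problems need pseudomonotonicity?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proximal point methods for strongly quasiconvex equilibrium problems have been studied under pseudomonotonicity and the relation $\gamma>12\eta$ between the modulus and the Lipschitz-type constant. We show that for the plain method pseudomonotonicity is redundant: a solution exists, and the iterates converge for all nonsummable step sizes, linearly if these are bounded away from zero. This fails once any inertia or over-relaxation is added, unless the method is also under-relaxed. For bifunctions obeying the triangle inequality we determine exactly which relaxed double-inertial methods converge: they are those for which an explicit rational function has nonnegative Taylor coefficients. We also give a modified double-inertial method that converges linearly without any monotonicity.

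\noindent{\bf Keywords:} Equilibrium problem, strong quasiconvexity, nonmonotone bifunction, two-step inertia, periodic orbit

\noindent{\bf MSC classification:} 65K15, 90C26, 90C33
\end{abstract}

\section{Introduction}

Let $C\subseteq\R^n$ be nonempty, closed and convex, and let $f:C\times C\to\R$ vanish on the diagonal. We consider the equilibrium problem
\begin{equation}
\text{find } \bar x\in C \text{ such that } f(\bar x,u)\ge 0 \text{ for all } u\in C, \tag{EP}
\end{equation}
which goes back to Fan \cite{Fan} and to Blum and Oettli \cite{BO}.

Iusem and Lara \cite{IL} introduced a proximal point method for the case where $f(x,\cdot)$ is strongly quasiconvex with modulus $\gamma$ and $f$ satisfies a Lipschitz-type condition with constant $\eta<\gamma/12$. Their step sizes satisfy
\begin{equation}\label{window}
\frac1{\gamma-8\eta}<\lambda_k<\frac1{4\eta}.
\end{equation}
Grad, Lara and Marcavillaca \cite{GLM} added relaxation and one inertial term. Tran \cite{Tran} added a second inertial term with a nonpositive coefficient, as had been done for monotone operators in \cite{IS}. Recently Despr\'es and Pischke \cite{DP1,DP2} extended the methods of \cite{IL,GLM} to spaces of nonpositive curvature, obtained sublinear rates and removed some continuity assumptions.

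All these results on (EP) assume that $f$ is pseudomonotone. The solution is then unique, and the proofs estimate the distance to it. Contraction properties of the proximal map for convex problems likewise rest on monotonicity; see \cite{ML}. Methods for nonmonotone problems (see \cite{YM} and its references) usually assume instead a Minty solution, that is, a point $p$ with $f(x,p)\le0$ for all $x\in C$.

Both assumptions exclude natural problems. For strongly quasiconvex $h_1,\dots,h_N$, the bifunction
\begin{equation}\label{multi}
f(x,u)=\max_{1\le i\le N}\{h_i(u)-h_i(x)\}
\end{equation}
is strongly quasiconvex in $u$ and satisfies the Lipschitz-type condition for every $\eta>0$. Its equilibria are the weak Pareto points. The test problem of \cite{Tran} has this form with $N=1$. If two of the $h_i$ have different minimizers, then $f$ is not pseudomonotone and has no Minty solution. We therefore ask: \emph{for which inertial and relaxation parameters does the algorithm of \cite{Tran} need pseudomonotonicity?}

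Our arguments draw on several earlier ideas. Under the exact triangle inequality the sets $\{u:f(x,u)\le0\}$ are nested, which underlies existence theorems of Ekeland type \cite{BKP}. We recover an approximate nesting by a bisection argument like that of the sewing lemma \cite{FP}. For \eqref{multi} with strongly convex $h_i$, linear convergence without inertia is due to Tanabe, Fukuda and Yamashita \cite{TFY1}. Their accelerated method \cite{TFY2} measures descent from the last iterate, a device we use in Algorithm \ref{alg2}. Inertial methods were viewed as iterations on the affine hull of the orbit in \cite{CG}, and sign conditions like ours occur for linear multistep methods \cite{HRS}.

\medskip\noindent\textbf{Contributions.}
\begin{itemize}
\item The method of \cite{IL} converges without pseudomonotonicity, a Minty solution, continuity in the first argument, or the restriction \eqref{window}. The rate is explicit and independent of the dimension (Theorem \ref{plain}).
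\item The same class of problems is solved at a linear rate by a double-inertial method that does not extrapolate the first argument of $f$ (Theorem \ref{anchored}).
\item For continuous bifunctions obeying the triangle inequality, we give a necessary and sufficient condition on the constant inertial and relaxation parameters for convergence of the algorithm of \cite{Tran} (Theorem \ref{main}). Without under-relaxation, this settles the question for the whole class $\gamma\ge12\eta$: only the plain method always converges (Corollary \ref{over}).
\item For a first inertial parameter at most $1/3$, we find the second one that allows the largest relaxation. It is strictly negative, and it can more than double the admissible relaxation (Proposition \ref{region}).
\end{itemize}

\noindent\textbf{Organization.} Section \ref{prelim} collects facts on strongly quasiconvex functions. Section \ref{analysis} states the methods and proves the results. Section \ref{numerical} works out two examples, and Section \ref{conclusion} lists what remains open.

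\section{Preliminaries}\label{prelim}

A function $h:C\to\R$ is \emph{strongly quasiconvex} with modulus $\gamma>0$ \cite{Polyak} if
\[
h((1-\mu)x+\mu u)\le\max\{h(x),h(u)\}-\mu(1-\mu)\frac\gamma2\|x-u\|^2
\]
for all $x,u\in C$ and $\mu\in[0,1]$. This class contains the strongly convex functions of modulus $\gamma$ and is closed under finite maxima. For $\lambda>0$ and $y\in\R^n$ we write
\[
\Prox_{\lambda h}(y)=\operatorname*{argmin}_{u\in C}\Big\{h(u)+\frac1{2\lambda}\|u-y\|^2\Big\}.
\]

Parts (a) and (b) of the next lemma follow from \cite{Lara}. Part (c) is a variant of the quadratic growth of these functions; see \cite{Survey}. We include the short proofs.

\begin{lem}\label{basic}
Let $h:C\to\R$ be lower semicontinuous and strongly quasiconvex with modulus $\gamma$.
\begin{itemize}
\item[(a)] The sublevel sets of $h$ are compact, and $\Prox_{\lambda h}(y)\neq\emptyset$.
\item[(b)] If $z\in\Prox_{\lambda h}(y)$, $w\in C$ and $h(w)\le h(z)$, then
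\[\langle z-y,w-z\rangle\ge\frac{\lambda\gamma}2\|w-z\|^2.\]
\item[(c)] Let $z,z+re\in C$, where $\|e\|=1$, and let $0\le\sigma<r$. If $h(z+te)\ge h(z)$ for all $t\in(\sigma,r]$, then $h(z+re)\ge h(z)+\frac\gamma4(r^2-\sigma^2)$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Fix $x\in C$ and let $m$ be the minimum of $h$ over the points of $C$ within distance $1$ of $x$. If $r=\|u-x\|>1$, the choice $\mu=1/r$ gives $m\le\max\{h(x),h(u)\}-\frac\gamma2(r-1)$. Both claims follow.

(b) Comparing $z$ with $z+\mu(w-z)$ in the proximal problem gives
\[
0\le-\mu(1-\mu)\frac\gamma2\|w-z\|^2+\frac\mu\lambda\langle z-y,w-z\rangle+\frac{\mu^2}{2\lambda}\|w-z\|^2.
\]
Divide by $\mu$ and let $\mu\downarrow0$.

(c) For $\sigma<t<t'\le r$, strong quasiconvexity on $[z,z+t'e]$ gives $h(z+t'e)-h(z+te)\ge\frac\gamma2t(t'-t)$. Summing over finer and finer partitions of $[t,r]$ yields $h(z+re)\ge h(z+te)+\frac\gamma4(r^2-t^2)$. Use $h(z+te)\ge h(z)$ and let $t\downarrow\sigma$.
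\end{proof}

\section{The Algorithms and Convergence Analysis}\label{analysis}

We number the assumptions as in \cite{Tran}.
\begin{itemize}
\item[(A1)] Each $f(\cdot,u)$ is upper semicontinuous.
\item[(A2)] $f$ is pseudomonotone: $f(x,u)\ge0$ implies $f(u,x)\le0$.
\item[(A3)] $f$ is jointly lower semicontinuous.
\item[(A3$'$)] Each $f(x,\cdot)$ is lower semicontinuous.
\item[(A4)] Each $f(x,\cdot)$ is strongly quasiconvex with modulus $\gamma>0$.
\item[(A5)] $f(x,z)\le f(x,y)+f(y,z)+\eta(\|x-y\|^2+\|y-z\|^2)$ for all $x,y,z\in C$.
\end{itemize}
We never assume (A2). Condition (A5) with $\eta=0$ is the \emph{triangle inequality}; it implies (A5) for every $\eta>0$.

\subsection{The Methods}

The first method is that of \cite{Tran}, with a constant relaxation parameter $\rho$ and without the stopping test $y_k=z_k$. There $C$ is an affine subspace, so we may take $C=\R^n$.

\begin{algorithm}[H]
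\caption{Relaxed double-inertial proximal point algorithm}\label{alg1}
\begin{algorithmic}[1]
\State Fix $\theta\in[0,1)$, $\beta\le0$, $\rho\in(0,2)$, step sizes $\lambda_k>0$ and $x_{-1},x_0,x_1\in\R^n$.
\State For $k=1,2,\dots$ compute
\begin{align*}
y_k&=x_k+\theta(x_k-x_{k-1})+\beta(x_{k-1}-x_{k-2}),\\
z_k&\in\Prox_{\lambda_kf(y_k,\cdot)}(y_k),\qquad x_{k+1}=(1-\rho)y_k+\rho z_k.
\end{align*}
\end{algorithmic}
\end{algorithm}

The choice $(\theta,\beta,\rho)=(0,0,1)$ gives the \emph{plain method} of \cite{IL},
\begin{equation}\label{ppa}
x_{k+1}\in\Prox_{\lambda_kf(x_k,\cdot)}(x_k),\qquad x_1\in C.
\end{equation}
Both \eqref{ppa} and the following variant are defined on every closed convex set $C$.

\begin{algorithm}[H]
\caption{Double inertia in the proximal term only}\label{alg2}
\begin{algorithmic}[1]
\State Fix $\theta,\beta\in\R$, step sizes $\lambda_k>0$ and $x_{-1},x_0,x_1\in C$.
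\State For $k=1,2,\dots$ compute $y_k$ as above and $x_{k+1}\in\Prox_{\lambda_kf(x_k,\cdot)}(y_k)$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis without Monotonicity}

In this subsection we assume (A3$'$), (A4), (A5) and $\gamma\ge12\eta$. Replacing $f$ by $12f/\gamma$ and $\lambda_k$ by $\gamma\lambda_k/12$ leaves the iterates unchanged, and $\eta$ may always be increased. In all lemmas and proofs of this subsection we therefore take
\[
\gamma=12,\qquad\eta=1.
\]

In place of the distance to a solution we follow the radius of a sublevel set:
\[
L(x)=\{u\in C:f(x,u)\le0\},\qquad R(x)=\max_{u\in L(x)}\|u-x\|.
\]
The maximum exists by Lemma \ref{basic}(a), and $R(x)=0$ implies that $x$ solves (EP). Applying (A4) with $\mu=6/7$ to $x$ and a farthest point of $L(x)$, we find $u\in C$ with $\|u-x\|=\frac67R(x)$ and $f(x,u)\le-\|u-x\|^2$. We call $u$ a \emph{witness} of $x$. By (A5), a witness satisfies
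\begin{equation}\label{witness}
f(p,u)\le f(p,x)+\|p-x\|^2\qquad\text{for all }p\in C.
\end{equation}

The first lemma identifies limits without using (A1).

\begin{lem}\label{closing}
Let $p_m\in C$, $K>0$ and $q\in(0,1)$. If $R(p_m)$, $\|p_{m+1}-p_m\|$ and $f(p_m,p_{m+1})$ are all at most $Kq^m$, then $\{p_m\}$ converges to a solution of (EP).
\end{lem}

\begin{proof}
For $l\ge m$ we have $\|p_l-p_m\|\le Kq^m/(1-q)$, so $p_m\to\bar x\in C$. By (A5) there is $K'$ with $f(p_m,p_l)\le f(p_{m+1},p_l)+K'q^m$ for all $l>m$. Summing, letting $l\to\infty$ and using (A3$'$), we get $f(p_m,\bar x)\le K'q^m/(1-q)$.

Let $u$ be a witness of $\bar x$. Then $\limsup_mf(p_m,u)\le0$ by \eqref{witness}. If $u\ne\bar x$, then (A4) places the midpoint of $p_m$ and $u$ in $L(p_m)$ for large $m$, which contradicts $R(p_m)\to0$. Hence $R(\bar x)=0$.
\end{proof}

One long step contracts $R$, even if the center of the proximal term is slightly displaced.

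\begin{lem}\label{long}
Let $x\in C$, $y\in\R^n$, $\lambda\ge1/12$ and $z\in\Prox_{\lambda f(x,\cdot)}(y)$. Put $\nu=\|y-x\|$ and $r=\frac67R(z)$. Then $f(x,z)\le6\nu^2$, $\|z-x\|\le\max\{R(x),\nu\}$, and
\begin{equation}\label{alt}
2r^2-2r\nu\le R(x)^2\qquad\text{or}\qquad r\le3\nu.
\end{equation}
In particular, $R(z)^2\le\frac{49}{72}R(x)^2$ when $y=x$.
\end{lem}

\begin{proof}
Let $h=f(x,\cdot)$ and $D=\|z-x\|$. Comparison with $x$ gives
\[
h(z)+\frac{\|z-y\|^2}{2\lambda}\le\frac{\nu^2}{2\lambda}\le6\nu^2.
\]
If $h(z)\le0$, then $D\le R(x)$. If $h(z)>0$, then $\|z-y\|\le\nu$, and Lemma \ref{basic}(b) with $w=x$ gives $D^2\le\langle y-x,z-x\rangle$, so $D\le\nu$. This proves the first two claims, and also \eqref{alt} when $3r^2\le D^2$.

Otherwise put $\sigma_0=(r^2-D^2/3)^{1/2}>0$ and let $z+re$ be a witness of $z$. By \eqref{witness},
\[
h(z+re)\le h(z)+D^2=h(z)+3(r^2-\sigma_0^2).
\]
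So for each $\sigma\in(0,\sigma_0)$, Lemma \ref{basic}(c) yields $t\in(\sigma,r]$ with $h(z+te)<h(z)$. Lemma \ref{basic}(b) then gives $\langle z-y,e\rangle\ge6\lambda t\ge t/2$.

If $h(z)>0$, it follows that $\sigma_0\le2\nu$, so $r^2\le4\nu^2+\nu^2/3$ and $r\le3\nu$. If $h(z)\le0$, then $z+te\in L(x)$ and
\[
R(x)^2\ge D^2+t^2+2t\langle z-x,e\rangle\ge D^2+2t^2-2t\nu\ge D^2+2\sigma^2-2r\nu.
\]
Let $\sigma\uparrow\sigma_0$ and note that $D^2+2\sigma_0^2\ge2r^2$.
\end{proof}

Passing to a witness costs a factor $7/6$, which one short step cannot recover. The next lemma pays this factor only once for a whole run of short steps.

\begin{lem}\label{short}
Let $\{x_k\}$ satisfy \eqref{ppa} and let $i\le j$. Suppose that $\lambda_l\le1/12$ for $i\le l<j$ and that $T=\sum_{l=i}^{j-1}\lambda_l\le1/6$. Then $x_j\in L(x_i)$ and
\[
(1+7T)R(x_j)^2\le\tfrac{49}{36}R(x_i)^2.
\]
\end{lem}

\begin{proof}
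Put $E=\sum_{l=i}^{j-1}\|x_{l+1}-x_l\|^2/\lambda_l$, so that $\|x_j-x_i\|^2\le TE$ by the Cauchy--Schwarz inequality. We first show by induction on $j-i$ that
\begin{equation}\label{sew}
f(x_i,x_j)\le(2T-\tfrac12)E.
\end{equation}
This is trivial for $i=j$. Otherwise split the run into an initial part, one step $x_m\to x_{m+1}$, and a final part, with corresponding quantities $T_1,T_2,T_3$ and $E_1,E_2,E_3$, so that $T_1,T_3\le T/2$. The outer parts may be empty. By \eqref{ppa}, $f(x_m,x_{m+1})\le-E_2/2$.

If $T_1\le T_3$, apply (A5) to $(x_i,x_{m+1},x_j)$ and to $(x_i,x_m,x_{m+1})$. With the induction hypothesis this gives
\begin{align*}
f(x_i,x_j)+\tfrac12E
&\le2T_1E_1+2T_3E_3+(T_1+T_2)(E_1+E_2)+T_3E_3+T_1E_1+T_2E_2\\
&=(4T_1+T_2)E_1+(T_1+2T_2)E_2+3T_3E_3\le2TE.
\end{align*}
If $T_1>T_3$, use $(x_i,x_m,x_j)$ and $(x_m,x_{m+1},x_j)$ instead, which exchanges the indices $1$ and $3$. This proves \eqref{sew}.

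Since $T\le1/6$, applying \eqref{sew} to each final part of the run gives $f(x_l,x_j)+\|x_l-x_j\|^2\le0$ for $i\le l\le j$. In particular $x_j\in L(x_i)$. Let $u$ be a witness of $x_j$. By \eqref{witness}, $u\in L(x_l)$ for all these $l$.

Fix $i\le l<j$ and write $d=x_{l+1}-x_l$, $v=u-x_{l+1}$, $\mu=2\lambda_l$ and $w=x_{l+1}+\mu v$. By (A4), $f(x_{l+1},w)\le-6\mu(1-\mu)\|v\|^2$. Comparing $x_{l+1}$ with $w$ in \eqref{ppa} and using (A5), we obtain
\begin{align*}
0&\le f(x_l,w)-f(x_l,x_{l+1})+2\langle d,v\rangle+\mu\|v\|^2\\
&\le\|d\|^2+2\langle d,v\rangle-(5\mu-7\mu^2)\|v\|^2.
\end{align*}
As $5\mu-7\mu^2=\lambda_l(10-28\lambda_l)\ge7\lambda_l$, this gives $\|u-x_l\|^2\ge(1+7\lambda_l)\|u-x_{l+1}\|^2$. Therefore
\[
R(x_i)^2\ge\|u-x_i\|^2\ge(1+7T)\|u-x_j\|^2=(1+7T)\tfrac{36}{49}R(x_j)^2.\qedhere
\]
\end{proof}

We can now prove the two convergence results of this subsection.

\begin{thm}\label{plain}
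Let $f$ satisfy {\rm(A3$'$), (A4)} and {\rm(A5)} with $\gamma\ge12\eta$. Then (EP) has a solution. If $\sum_k\lambda_k=\infty$, every sequence satisfying \eqref{ppa} converges to a solution $\bar x$, and
\[
\|x_k-\bar x\|\le62\,R(x_1)\exp\Big(-\frac1{60}\sum_{l=1}^{k-1}\min\{\gamma\lambda_l,1\}\Big).
\]
\end{thm}

\begin{proof}
Let $k_0=1$, and let $k_{m+1}$ be the least index with $\sum_{l=k_m}^{k_{m+1}-1}\lambda_l\ge1/12$. Put $p_m=x_{k_m}$ and $R_m=R(p_m)$. For $k_m\le k<k_{m+1}$, Lemma \ref{short} gives
\begin{equation}\label{inside}
x_k\in L(p_m),\qquad R(x_k)\le\tfrac76R_m.
\end{equation}
Take $k=k_{m+1}-1$. Since $p_{m+1}\in L(x_k)$, we get $\|p_{m+1}-p_m\|\le\frac{13}6R_m$ and, by (A5), $f(p_m,p_{m+1})\le3R_m^2$.

If $\lambda_k\ge1/12$, Lemma \ref{long} gives $R_{m+1}^2\le\frac{49}{72}\cdot\frac{49}{36}R_m^2$. Otherwise Lemma \ref{short} applies to the whole block, with $1/12\le T\le1/6$, and gives $R_{m+1}^2\le\frac{49}{57}R_m^2$. In both cases $R_{m+1}\le qR_m$ with $q=0.963$.

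By Lemma \ref{closing}, $\{p_m\}$ converges to a solution $\bar x$. For $k_m\le k<k_{m+1}$, \eqref{inside} yields
\[
\|x_k-\bar x\|\le\Big(1+\frac{13}{6(1-q)}\Big)R_m\le60q^mR(x_1).
\]
For these $k$ we have $\sum_{l<k}\min\{12\lambda_l,1\}\le2m+1$. The estimate follows because $60q^{-1/2}<62$ and $q^{1/2}<e^{-1/60}$.
\end{proof}

\begin{thm}\label{anchored}
Let $f$ be as in Theorem \ref{plain}. If $\lambda_k\ge1/\gamma$ for all $k$ and $|\theta|+|\beta|\le4/15$, then Algorithm \ref{alg2} converges $R$-linearly to a solution of (EP).
\end{thm}

\begin{proof}
Let $B_k=\max\{R(x_k),\|x_k-x_{k-1}\|,\|x_{k-1}-x_{k-2}\|\}$, so that $\|y_k-x_k\|\le\frac4{15}B_k$. Apply Lemma \ref{long} with $x=x_k$ and $y=y_k$. Either alternative in \eqref{alt} gives $r\le\frac{4+\sqrt{466}}{30}B_k$. Hence
\[
R(x_{k+1})\le0.996B_k,\qquad\|x_{k+1}-x_k\|\le\max\{R(x_k),\tfrac4{15}B_k\}.
\]
Thus $\{B_k\}$ is nonincreasing and $B_{k+3}\le0.996B_k$. Since also $f(x_k,x_{k+1})\le B_k^2$, Lemma \ref{closing} applies to $\{x_k\}$, and the steps decay geometrically.
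\end{proof}

\begin{rem}
Both theorems cover all step sizes in \eqref{window}. Some lower bound on $\gamma/\eta$ is necessary. For $v\neq0$, the bifunction $\langle v,u-x\rangle+\eta\|u-x\|^2$ on $\R^n$ satisfies (A4) and (A5) with $\gamma=2\eta$ and has no equilibrium.
\end{rem}

\subsection{An Exact Criterion for Algorithm \ref{alg1}}

We drop the normalization of $\gamma$ and $\eta$. Put $s=1-\rho$ and
\[
P(t)=P_1t+P_2t^2+P_3t^3=(1+\theta)t-(\theta-\beta)t^2-\beta t^3.
\]
Then $P(1)=1$, and the linear part of Algorithm \ref{alg1} reads
\begin{equation}\label{linear}
y_k=\sum_{i=1}^3P_ix_{k+1-i},\qquad x_{k+1}=sy_k+\rho z_k.
\end{equation}
Define
\[
a(t)=\frac{\rho P(t)}{1-sP(t)}=\sum_{j\ge1}a_jt^j,\qquad
c(t)=\frac1{1-sP(t)}=\sum_{j\ge0}c_jt^j.
\]
Note that $a(1)=1$, $a_1>0$ and $\rho c_j=sa_j$ for $j\ge1$. The number $a_j$ is the weight of $z_{k-j}$ in $y_k$.

\begin{dfn}
The triple $(\theta,\beta,\rho)$ is \emph{averaging} if $a_j\ge0$ for all $j\ge1$.
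\end{dfn}

\begin{prop}\label{region}
\begin{itemize}
\item[(a)] The only averaging triple with $\rho\ge1$ is $(0,0,1)$.
\item[(b)] The triple $(\theta,0,\rho)$ is averaging if and only if $\rho\le\big(\frac{1-\theta}{1+\theta}\big)^2$.
\item[(c)] Let $0<\theta\le1/3$ and put
\[
b_*=\frac{1-\theta-\sqrt{(1-3\theta)(1+\theta)}}2,\qquad\rho_*=1-\frac{\theta+b_*}{(1+\theta)^2}.
\]
Every averaging triple $(\theta,\beta,\rho)$ has $\rho\le\rho_*$, and $(\theta,-b_*,\rho_*)$ is averaging.
\end{itemize}
\end{prop}

\begin{proof}
With $A=1+\theta$, $b=-\beta$ and $B=\theta+b$, expansion gives
\[
a_2=\rho(sA^2-B),\qquad Aa_3=\rho\big[(sA^2-B)^2-(B^2-Ab)\big].
\]
(a) If $s\le0$, then $a_2\ge0$ forces $s=B=0$. In that case $a(t)=t$.

(b) By (a) we may assume $s>0$. Write $1-sP(t)=(1-r_1t)(1-r_2t)$. The stated inequality is $sA^2\ge4\theta$. If it holds, then $r_1,r_2\ge0$ and all $c_j\ge0$. If not, then $r_{1,2}=\sigma e^{\pm\mathrm i\varphi}$ with $\sigma>0$ and $0<\varphi<\pi$, and $c_j=\sigma^j\sin((j+1)\varphi)/\sin\varphi$ changes sign.

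(c) The number $b_*$ is the smaller root of $B^2-Ab=b^2-(1-\theta)b+\theta^2$. If $b\ge b_*$, then $a_2\ge0$ gives $sA^2\ge\theta+b_*$. If $b<b_*$, then $B^2-Ab\ge(b_*-b)^2$, and $a_2,a_3\ge0$ give $sA^2-B\ge b_*-b$. In both cases $\rho\le\rho_*$.

For $b=b_*$ and $\rho=\rho_*$ put $r=B/A$. Then $1-sP(t)=1-rt+r^2t^2-r^3t^3$, so $c(t)=(1+rt)/(1-r^4t^4)$ has nonnegative coefficients.
\end{proof}

Fix $\gamma>0$ and $0<\lambda'\le\lambda''<\infty$. The next lemma builds a problem with prescribed proximal steps. We identify $\R^N$ with $\R^N\times\{0\}\subset\R^{N+1}$.

\begin{lem}\label{interp}
Let $\Omega\subset\R^N$ be bounded and let $y_k,z_k\in\R^N$ for $1\le k\le N$. Suppose that the segments $I_k=[y_k,z_k]$ are pairwise disjoint and that, for each $k$,
\[
y_k\notin F_k:=\operatorname{conv}\big(\{y_j:j\ne k\}\cup\{z_1,\dots,z_N\}\big).
\]
Then there are strongly convex $h_1,\dots,h_N:\R^{N+1}\to\R$ with modulus $\gamma$ such that the bifunction \eqref{multi} has no equilibrium in $\Omega$, and $\Prox_{\lambda f(y,\cdot)}(y)=\{z_k\}$ for all $y$ near $y_k$ and all $\lambda\in[\lambda',\lambda'']$.
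\end{lem}

\begin{proof}
Let $d_k=z_k-y_k\ne0$. Choose $\delta>0$ such that, for all $k\ne l$,
\[
2\delta<\dist(I_k,I_l),\qquad\delta<\dist(y_k,F_k),\qquad(\gamma+3)\delta<\|d_k\|/\lambda''.
\]
Let $D_k\subset\R^{N+1}$ be the closed $\delta$-neighborhood of the segment $[-d_k/\lambda',-d_k/\lambda'']$. For $u=(u',t)\in\R^N\times\R$ and compact convex $F\subset\R^N$ put
\begin{align*}
g_k(u)&=\frac\gamma2\|u-z_k\|^2+\max_{v\in D_k}\langle v,u-z_k\rangle,\\
\pi_F(u)&=\max\{0,\dist(u',F)-\delta-t\}.
\end{align*}
Then $\partial g_k(z_k)=D_k$, while $\pi_F$ is convex and vanishes near $F$. With constants $M_1,M_2>0$ to be chosen, define
\[
h_k=g_k+M_1\pi_{I_k}+M_2\sum_{j\ne k}\pi_{F_j}.
\]

\emph{Choice of $M_1$.} Let $w_k=(d_k,2\|d_k\|)$. Every $\pi_F$ is nonincreasing in the direction $w_k$, with directional derivative at most $-\|d_k\|$ wherever $\pi_F>0$. Choose $M_1$ so that $g_i'(u;w_k)<M_1\|d_k\|$ for all $i,k$ and $u\in\Omega$.

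Given $u\in\Omega$, let $I_k$ be a segment nearest to $u$. For each $i$ with $\pi_{I_i}(u)>0$ we have $h_i'(u;w_k)<0$. The only other possibility is that $i=k$ and $\dist(u,I_k)\le\delta$. Then $\langle u-z_k,d_k\rangle\le\delta\|d_k\|$, and since $\|w_k\|\le3\|d_k\|$,
\[
h_k'(u;w_k)\le g_k'(u;w_k)\le\gamma\delta\|d_k\|-\|d_k\|^2/\lambda''+3\delta\|d_k\|<0.
\]
So $f(u,u+\varepsilon w_k)<0$ for small $\varepsilon>0$, whatever $M_2$ is, and $u$ is not an equilibrium.

\emph{Choice of $M_2$.} We have $h_k\ge g_k$, with equality near $y_k$ and at $z_k$. For $i\ne k$, the value $h_i(z_k)$ does not depend on $M_2$, whereas $h_i(y_k)\to\infty$ as $M_2\to\infty$ because $\pi_{F_k}(y_k)>0$. Fix $M_2$ so large that, for each $k$,
\[
h_i(z_k)-h_i(y)<g_k(z_k)-g_k(y)\qquad(i\ne k)
\]
holds at $y=y_k$, and hence for $y$ near $y_k$. For such $y$ we have $f(y,\cdot)\ge g_k-g_k(y)$, with equality at $z_k$. If also $\|y-y_k\|\le\delta\lambda'$, then $(y-z_k)/\lambda\in\partial g_k(z_k)$. Thus $z_k$ is the unique minimizer of $g_k+\frac1{2\lambda}\|\cdot-y\|^2$, and therefore of $f(y,\cdot)+\frac1{2\lambda}\|\cdot-y\|^2$.
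\end{proof}

We now state the criterion. The bifunctions in it satisfy (A1), (A3), (A4), and (A5) for every $\eta>0$. They have equilibria by Theorem \ref{plain}.

\begin{thm}\label{main}
The following statements are equivalent.
\begin{itemize}
\item[(i)] The triple $(\theta,\beta,\rho)$ is averaging.
\item[(ii)] For every $n$ and every continuous bifunction on $\R^n$ satisfying {\rm(A4)} and the triangle inequality, every sequence $\{x_k\}$ generated by Algorithm \ref{alg1} with $\lambda_k\in[\lambda',\lambda'']$ converges to a solution of (EP).
\end{itemize}
Suppose that (i) fails and that $1-sP$ has no zero in the closed unit disc, as is the case when $\rho=1$. Then there is a problem \eqref{multi} with strongly convex $h_i$ on which Algorithm \ref{alg1} has a nonconstant periodic orbit, the same for all step sizes in $[\lambda',\lambda'']$. This orbit attracts an open set of starting triples, and none of its points $x_k,y_k,z_k$ solves (EP).
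\end{thm}

\begin{proof}
\textbf{(i) implies (ii).} By Proposition \ref{region}(a) and Theorem \ref{plain} we may assume $0<s<1$. On $[0,1]$ we have $P(t)=t+t(1-t)(\theta+\beta t)\le1$, so $c$ has no pole there. Since $c_j\ge0$, Pringsheim's theorem shows that its radius of convergence exceeds $1$. In particular $\sum_ja_j=1$. Put $\tau_k=\sum_{j\ge k}a_j$.

\emph{Step 1: $y_k$ is a convex combination.} Fix $p\in\R^n$ and let $\delta=\max_{-1\le i\le1}\|x_i-p\|$. Taking generating functions in \eqref{linear} gives
\[
y_k-p=\sum_{j=1}^{k-1}a_j(z_{k-j}-p)+\sum_{i=1}^3c_{k-i}Q_i,\qquad Q_i=\sum_{l=i}^3P_l(x_{i+1-l}-p),
\]
where $c_j=0$ for $j<0$. Let $m=\deg P$. For $l\ge0$ we can solve the recurrence $c_{l+m}=s\sum_{i=1}^mP_ic_{l+m-i}$ for $c_l$. This gives a constant $\kappa_0$ with $c_l\le\kappa_0\sum_{j>l}c_j$ for all $l$. Hence $\tau_k>0$ for all $k\ge1$, and $c_{k-i}\le(1+\kappa_0)^3(s/\rho)\tau_k$ for $1\le i\le3$. Consequently
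\begin{equation}\label{convex}
y_k=\sum_{j=1}^{k-1}a_jz_{k-j}+\tau_kw_k\quad\text{with}\quad\|w_k-p\|\le\kappa\delta,
\end{equation}
where $\kappa$ depends only on $(\theta,\beta,\rho)$.

\emph{Step 2: stability.} Let $h=f(p,\cdot)$. The triangle inequality and the definition of $z_k$ give
\begin{equation}\label{descent}
h(z_k)\le h(y_k)+f(y_k,z_k)\le h(y_k)-\frac{\|y_k-z_k\|^2}{2\lambda''}.
\end{equation}
The sublevel sets of $h$ are convex and $x_{k+1}\in[y_k,z_k]$. So \eqref{convex}, \eqref{descent} and induction yield
\begin{equation}\label{stable}
\max\{f(p,y_k),f(p,z_k),f(p,x_{k+1})\}\le\max_{\|w-p\|\le\kappa\delta}f(p,w)\qquad(k\ge1).
\end{equation}
By Lemma \ref{basic}(a), all three sequences are bounded.

\emph{Step 3: a stationary cluster point.} Let $\ell=\limsup_kh(z_k)$. By a diagonal argument choose $k_m\to\infty$ such that $h(z_{k_m})\to\ell$ and, for every $i\ge0$, $z_{k_m-i}\to\zeta_i$ and $y_{k_m-i}\to\omega_i$. Then $h(\zeta_i)\le\ell=h(\zeta_0)$. Dominated convergence in \eqref{convex} gives
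\[
\omega_i=\sum_{j\ge1}a_j\zeta_{i+j}=a_1\zeta_{i+1}+(1-a_1)v_i,
\]
where $0<a_1<1$ and $v_i$ lies in the closed convex set $\{h\le\ell\}$. If $h(\zeta_i)=\ell$, then \eqref{descent} and (A4) give
\[
\ell+\frac{\|\omega_i-\zeta_i\|^2}{2\lambda''}\le h(\omega_i)\le\ell-a_1(1-a_1)\frac\gamma2\|\zeta_{i+1}-v_i\|^2,
\]
so $\zeta_i=\omega_i=\zeta_{i+1}$. By induction all $\zeta_i$ and $\omega_i$ equal one point $\bar x$. In particular $x_{k_m-1}$, $x_{k_m}$ and $x_{k_m+1}$ tend to $\bar x$.

\emph{Step 4: convergence.} Passing to the limit along $k_m$ in
\[
f(y_k,z_k)\le f(y_k,u)+\frac{\|u-y_k\|^2}{2\lambda'}
\]
shows that $\bar x\in\Prox_{\lambda'f(\bar x,\cdot)}(\bar x)$. By Lemma \ref{basic}(b), $\bar x$ solves (EP), and by Lemma \ref{basic}(c), $f(\bar x,u)\ge\frac\gamma4\|u-\bar x\|^2$ for all $u$. Now apply \eqref{stable} with $p=\bar x$ to the run that starts from $(x_{k_m-1},x_{k_m},x_{k_m+1})$. The corresponding values $\delta_m$ of $\delta$ tend to $0$, so
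\[
\sup_{k>k_m+1}\frac\gamma4\|x_k-\bar x\|^2\le\max_{\|w-\bar x\|\le\kappa\delta_m}f(\bar x,w)\longrightarrow0.
\]
Thus $x_k\to\bar x$.

\medskip
\textbf{If (i) fails, then (ii) fails.} Let $a_{j_0}<0$.

\emph{Case 1: $1-sP$ has no zero in the closed unit disc.} Then $\sum_j|a_j|<\infty$. Choose a prime $N>j_0$ with $\sum_{j\ge N}|a_j|<|a_{j_0}|/2$. Index the standard basis $e_k$ of $\R^N$ modulo $N$, and for $k\in\mathbb Z$ put
\[
z_k=e_k,\qquad y_k=\sum_{j\ge1}a_je_{k-j},\qquad x_{k+1}=sy_k+\rho z_k.
\]
These sequences are $N$-periodic. They satisfy \eqref{linear} because $a=P\cdot(sa+\rho)$.

For $i$ modulo $N$ let $\alpha_i=\sum_{j\equiv i}a_j$, which is the coordinate of $y_k$ with index $k-i$. Let $J$ be the set of residues at which $\alpha_i$ is smallest. By the choice of $N$, this smallest value is negative and $0\notin J$. Since $N$ is prime, the $N$ sets $k-J$ are distinct.

A point of $I_k=[y_k,z_k]$ other than $z_k$ has a negative smallest coordinate, attained exactly on $k-J$. The points $z_k$ are distinct and have no negative coordinate. Hence the segments $I_k$ are pairwise disjoint. Moreover, the functional $u\mapsto\sum_{i\in J}u_{k-i}$ is strictly smaller at $y_k$ than at every other $y_j$ and at every $z_j$, so $y_k\notin F_k$.

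Apply Lemma \ref{interp}, with $\Omega$ the finite set of all $x_k,y_k,z_k$. For the resulting problem our sequences form an orbit of Algorithm \ref{alg1} that contains no solution. The sequence $\{x_k\}$ is not constant, since $\{y_k\}$ is not.

Now perturb the starting triple. As long as the extrapolated points stay near the $y_k$, the proximal points are still the $z_k$, and the error in $x_k$ obeys $\varepsilon_{k+1}=s\sum_iP_i\varepsilon_{k+1-i}$. This recurrence is exponentially stable. So a sufficiently small initial error stays small and tends to $0$.

\emph{Case 2: $1-sP(t_0)=0$ for some $|t_0|\le1$.} Then $s\ne0$ and $t_0\notin\{0,1\}$. Identify $\R^2$ with $\mathbb C$, and take $\lambda_k=\lambda'$ and $f(x,u)=h(u)-h(x)$.

If $|t_0|=1$, let $h(u)=\frac\gamma2|u|^2+|u|/(|s|\lambda')$. Then $x_k=t_0^{-k}$, $y_k=x_{k+1}/s$, $z_k=0$ is a nonconvergent orbit.

If $|t_0|<1$, let $h(u)=\frac K2|u|^2$ with $K\ge\gamma$. The iteration becomes $x_{k+1}=s_Ky_k$ with $s_K=s+\rho/(1+\lambda'K)$. For large $K$, the polynomial $1-s_KP$ has a zero $t_1$ with $|t_1|<1$, and $x_k=t_1^{-k}$ is an unbounded orbit.
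\end{proof}

Together with Theorem \ref{plain} and Proposition \ref{region}(a), this gives the following.

\begin{cor}\label{over}
Let $\gamma\ge12\eta>0$ and $\rho\ge1$. Algorithm \ref{alg1} converges to a solution for all problems satisfying {\rm(A1), (A3), (A4), (A5)}, all starting points and all step sizes in $[\lambda',\lambda'']$ if and only if $\theta=\beta=0$ and $\rho=1$.
\end{cor}

\section{Numerical Examples}\label{numerical}

Both examples are computed in closed form.

\begin{exm}
On $\R$, consider \eqref{multi} with
\[
h_1(u)=6(u-1)^2+20|u-1|+200\max\{u-1,0\},\qquad h_2(u)=h_1(-u).
\]
Here $\gamma=12$, we may take $\eta=1/100$, and the solution set is $[-1,1]$. Choose $\theta=1/10$, $\beta=-1/40$, $\rho=6/5$ and $\lambda_k=1/5$. These values satisfy the parameter conditions (C1)--(C4) of \cite{Tran}.

At $y=2$ we have $h_1(-1)-h_1(2)=-162$ and $h_2(-1)-h_2(2)=-114$. Since $(2+1)/\lambda_k=15\in\partial h_2(-1)$, the proximal point is $-1$. By symmetry,
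\[
x_k=\tfrac85(-1)^k,\qquad y_k=2(-1)^k,\qquad z_k=(-1)^{k+1}
\]
is an orbit of Algorithm \ref{alg1}. The points $x_k$ stay at distance $3/5$ from the solution set, and $|y_k-z_k|=3$ for all $k$. With the same $\theta$, $\beta$ and $\lambda_k$, Algorithm \ref{alg2} converges linearly by Theorem \ref{anchored}.
\end{exm}

\begin{exm}
Table \ref{tab} lists the largest relaxation parameter for which Theorem \ref{main}(ii) holds, with one and with two inertial terms. The values come from Proposition \ref{region}.
\end{exm}

\begin{table}[H]
\centering
\begin{tabular}{cccc}
\hline
$\theta$ & largest $\rho$ for $\beta=0$ & largest $\rho$ over $\beta\le0$ & attained at $\beta$\\
\hline
$1/10$ & $0.669$ & $0.908$ & $-0.0113$\\
$1/5$ & $0.444$ & $0.824$ & $-0.0536$\\
$1/4$ & $0.360$ & $0.779$ & $-0.0955$\\
$1/3$ & $0.250$ & $0.625$ & $-0.3333$\\
\hline
\end{tabular}
\caption{The effect of the second inertial term (rounded values).}\label{tab}
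\end{table}

\section{Conclusion}\label{conclusion}

When $\gamma\ge12\eta$, the plain proximal point method needs no monotonicity. The need for it arises when the first argument of $f$ is extrapolated. Under the triangle inequality, this extrapolation is safe exactly when it averages the earlier proximal points, and a negative second inertial parameter raises the relaxation for which it does so.

We have not determined whether averaging triples with $\rho<1$ still give convergence when (A5) holds only with some $\eta>0$; Theorem \ref{main} shows that averaging remains necessary there. The constants $12$ and $4/15$ are not claimed to be optimal. The best constant in Theorem \ref{plain} lies between $2$ and $12$.

\end{document}
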